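\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,pifont}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\D}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\HX}{\mathcal{H}_{\mathsf X}}
\newcommand{\HA}{\mathcal{H}_{\mathsf A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\Lg}{\mathrm{L}_g}
\newcommand{\Vfg}{V_{\mathrm{fg}}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Quantum Markov Decision Processes with Unrestricted Policies:\\ A Short Proof of the Verification Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

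\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the verification theorem of Saldi, Sanjari, and Y\"uksel for quantum Markov decision processes (q-MDPs). As in their theorem, the Hilbert spaces are finite dimensional, the cost is discounted by a factor $\beta\in(0,1)$, and a policy may use arbitrary quantum channels. Firstly, we show that the optimal value function and the fixed point of the dynamic programming operator both equal the constant $\lambda/(1-\beta)$, where $\lambda$ is the smallest eigenvalue of the cost operator. It is optimal to discard the state at every stage and prepare a corresponding eigenvector. The proof needs no fixed point theorem, contraction estimate, or compactness of the set of channels. Subsequently, we deduce their finite-action approximation theorem, with an explicit rate. Finally, we show by an example that the formula does not extend to their restricted classes of policies.
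\end{abstract}

\section{Introduction}\label{sec-intro}

In this paper, we prove the verification theorem for quantum Markov decision processes (q-MDPs) by computing the two functions that it asserts to be equal.

For a classical MDP with discounted cost, a verification theorem identifies the optimal value function with the fixed point of the dynamic programming operator. It also shows that a policy is optimal if it attains the minimum in the fixed point equation. The usual proof goes back to Blackwell \cite{Bla65} and rests on the contraction and monotonicity properties of this operator; see also \cite{HeLa96}.

Several quantum versions of MDPs have been proposed. In the models of Barry, Barry, and Aaronson \cite{BaBaAa14} and of Ying and Ying \cite{YiYi18}, the controller selects an operation from a given finite list. Tamon and Xie \cite{TaXi19} treat the discounted problem for the first of these models by applying Blackwell's theorems on the set of density operators.

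The work closest to ours is that of Saldi, Sanjari, and Y\"uksel \cite{SaSaYu25}, who introduce q-MDPs and prove the verification theorem \cite[Theorem 3.1]{SaSaYu25}. Their proof follows the classical route. Compactness of the set of channels is used to show that the dynamic programming operator preserves continuity, and a contraction estimate together with Banach's theorem gives its fixed point. One inequality between the fixed point and the optimal value follows by iterating the operator. The other follows by selecting minimizers along a trajectory and passing to a limit. Their companion paper \cite{SaSaYu24} uses the same method for restricted classes of policies.

Our starting point is that the verification theorem places no constraint on the channels in a policy, a fact which is stated explicitly at the beginning of \cite[Section 5]{SaSaYu25}. In particular, the controller may use a \emph{replacement channel}, which discards its input and prepares a prescribed output. Every action is therefore available at every state, and the stages can be optimized separately. Replacement channels and the variational description of the smallest eigenvalue are textbook material \cite{Wat18}. Our contribution is the observation that they solve this control problem, and we are not aware of an earlier account of it.

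\subsection{Contributions}

All of the following concern finite dimensional q-MDPs with discounted cost.

\begin{itemize}
\item[\ding{43}] In Section~\ref{sec-ver}, we prove the verification theorem under its original hypotheses, that is, with unrestricted policies (see Theorem~\ref{verification}). The proof also gives the value in closed form and one stationary policy that is optimal for all initial states.
\item[\ding{43}] In Section~\ref{sec-approx}, we recover the finite-action approximation theorem for the same problem \cite[Theorem 4.2]{SaSaYu25}. A $1/n$-net of channels gives an error of order $1/n$, uniformly in the initial state (see Theorem~\ref{approximation}).
\item[\ding{43}] In Section~\ref{sec-classes}, we show that the closed form can fail for open-loop and for classical-state-preserving closed-loop policies. Optimization over these classes is not part of the verification theorem.
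\end{itemize}

\section{Quantum Markov Decision Processes}\label{sec-model}

In this section, we first fix the notation and then recall the model of \cite[Section 2.3]{SaSaYu25}.

\subsection{Quantum Systems}

All Hilbert spaces are complex, nonzero, and finite dimensional. We write $\D(\cH)$ for the set of density operators on $\cH$, that is, the positive semi-definite operators of trace one. The Hilbert-Schmidt inner product and norm are $\langle A,B\rangle=\Tr(A^{\dag}B)$ and $\|A\|_2$. A quantum channel is a completely positive and trace-preserving linear map. Equivalently, it is a map of the form $\rho\mapsto\sum_l K_l\rho K_l^{\dag}$ with $\sum_l K_l^{\dag}K_l=\Id$ \cite[Section 2.2]{Wat18}.

For $\sigma\in\D(\cH_2)$, the replacement channel from $\cH_1$ to $\cH_2$ is
\[
\cR_{\sigma}(\rho)\coloneqq\Tr(\rho)\,\sigma .
\]
To see that it is a channel, take a spectral decomposition $\sigma=\sum_j p_j|v_j\rangle\langle v_j|$ and an orthonormal basis $\{|x\rangle\}$ of $\cH_1$, and use the operators $K_{j,x}=\sqrt{p_j}\,|v_j\rangle\langle x|$.

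\subsection{The General Formulation of q-MDPs}

A q-MDP has states in $\D(\HX)$ and actions in $\D(\HX\otimes\HA)$. Its data are a quantum channel $\N$ from $\HX\otimes\HA$ to $\HX$, a Hermitian cost operator $c$ on $\HX\otimes\HA$, and a discount factor $\beta\in(0,1)$. An admissible policy is any sequence $\bgamma=\{\gamma_t\}$ of quantum channels that map histories to actions. Starting from $\rho_0$, it generates
\[
\sigma_t=\gamma_t(\rho_0\otimes\sigma_0\otimes\cdots\otimes\rho_{t-1}\otimes\sigma_{t-1}\otimes\rho_t),
\qquad
\rho_{t+1}=\N(\sigma_t),\qquad t\geq0 .
\]
With $\Gamma$ denoting the set of admissible policies, the cost and the optimal value are
\[
V(\bgamma,\rho_0)\coloneqq\sum_{t=0}^{\infty}\beta^t\langle c,\sigma_t\rangle,
\qquad
V^*(\rho_0)\coloneqq\inf_{\bgamma\in\Gamma}V(\bgamma,\rho_0).
\]

Let $\sU$ be the set of all quantum channels from $\HX$ to $\HX\otimes\HA$. A policy is \emph{Markov} if it ignores the past, so that $\sigma_t=\gamma_t(\rho_t)$ with $\gamma_t\in\sU$. It is \emph{stationary} if, in addition, $\gamma_t$ does not depend on $t$.

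\section{A Verification Theorem for q-MDPs}\label{sec-ver}

For a bounded function $V:\D(\HX)\to\mathbb{R}$, the dynamic programming operator is given by
\begin{equation}\label{dp}
\Lg V(\rho)\coloneqq\inf_{\gamma\in\sU}\bigl[\langle c,\gamma(\rho)\rangle+\beta\,V(\N\circ\gamma(\rho))\bigr].
\end{equation}
On continuous functions, this is the operator of \cite{SaSaYu25}. Let $\lambda$ be the smallest eigenvalue of $c$, let $|v\rangle$ be a corresponding unit eigenvector, and set
\[
\gamma^*\coloneqq\cR_{|v\rangle\langle v|}\in\sU .
\]

\begin{theorem}\label{verification}
Consider a finite dimensional discounted q-MDP with unrestricted policies, as in Section~\ref{sec-model}. The operator $\Lg$ has exactly one bounded fixed point $\Vfg$, and
\[
V^*=\Vfg\equiv\frac{\lambda}{1-\beta}.
\]
The stationary Markov policy $\bgamma^*=\{\gamma^*,\gamma^*,\ldots\}$ is optimal in $\Gamma$ for every initial state, and
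\begin{equation}\label{greedy}
\gamma^*\in\argmin_{\gamma\in\sU}\bigl[\langle c,\gamma(\rho)\rangle+\beta\,\Vfg(\N\circ\gamma(\rho))\bigr]
\quad\text{for all }\rho\in\D(\HX).
\end{equation}
\end{theorem}

\begin{proof}
Since $c-\lambda\Id$ is positive semi-definite, every action $\sigma$ and every state $\rho$ satisfy
\begin{equation}\label{stage}
\langle c,\sigma\rangle\;\geq\;\lambda\;=\;\langle c,\gamma^*(\rho)\rangle .
\end{equation}
Thus every admissible policy pays at least $\lambda$ at each stage, and $\bgamma^*$ pays exactly $\lambda$. Hence $\bgamma^*$ is optimal and $V^*\equiv\lambda/(1-\beta)$.

Since $\cR_{\sigma}(\rho)=\sigma$, the set $\{\gamma(\rho):\gamma\in\sU\}$ is the whole action space for every state $\rho$. Therefore $\Lg V$ is a constant function for every $V$, and so any fixed point is constant. If $V\equiv k$, then by \eqref{stage} the infimum in \eqref{dp} is attained at $\gamma^*$ and equals $\lambda+\beta k$. The equation $k=\lambda+\beta k$ has the single solution $k=\lambda/(1-\beta)$. This identifies the unique fixed point and proves \eqref{greedy}.
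\end{proof}

Theorem~\ref{verification} contains the whole of \cite[Theorem 3.1]{SaSaYu25}. Indeed, $\Vfg$ is constant, so it is also the unique continuous fixed point, which is how $\Vfg$ is defined there. That theorem asserts that $V^*=\Vfg$ and that, for each $\rho_0$, some optimal Markov policy attains the minimum in \eqref{greedy} at each state $\rho_t^*$ of its trajectory. The policy $\bgamma^*$ attains it at all states.

The proof in \cite{SaSaYu25} shows further that any choice of minimizers along the trajectory is optimal. The next result gives this criterion together with its converse.

\begin{corollary}\label{criterion}
In the setting of Theorem~\ref{verification}, a Markov policy $\bgamma=\{\gamma_t\}$ is optimal for $\rho_0$ if and only if, for every $t$, the channel $\gamma_t$ attains the minimum in \eqref{greedy} at $\rho=\rho_t$.
\end{corollary}

\begin{proof}
As $\Vfg$ is constant, $\gamma_t$ exceeds that minimum by $\varepsilon_t\coloneqq\langle c,\sigma_t\rangle-\lambda\geq0$. Moreover, $V(\bgamma,\rho_0)-V^*(\rho_0)=\sum_t\beta^t\varepsilon_t$, which vanishes if and only if every $\varepsilon_t$ does.
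\end{proof}

\begin{example}
The state preparation problem of \cite[Section 2.3]{SaSaYu25} has cost operator $c=\Id-|\psi\rangle\langle\psi|\otimes\Id_{\mathsf A}$, where the unit vector $|\psi\rangle$ is the target. Here $\lambda=0$, so $V^*\equiv0$ for every transition channel $\N$. The controller attains this value by preparing $|\psi\rangle\otimes|a\rangle$ at each stage, for any unit vector $|a\rangle\in\HA$.
\end{example}

\section{Finite-Action Approximations of q-MDPs}\label{sec-approx}

In this section, we apply Theorem~\ref{verification} to the approximation scheme of \cite[Section 4.1]{SaSaYu25}. Equip $\sU$ with the operator norm $\|\cdot\|$ induced by the Hilbert-Schmidt norms. Let $\Lambda_n\subset\sU$ be a finite set such that each channel in $\sU$ is at distance less than $1/n$ from some element of $\Lambda_n$.

In the finite-action model q-MDP$_n$, a policy is a map $f:\D(\HX)\to\Lambda_n$. At state $\rho$, the controller applies the channel $\gamma=f(\rho)$, pays $\langle c,\gamma(\rho)\rangle$, and moves to $\N\circ\gamma(\rho)$. As in \cite{SaSaYu25}, let $f_n^*$ be an optimal policy of this model. The channels that $f_n^*$ selects when started from $\rho_0$ form a Markov policy $\hat{\bgamma}_n$ of the q-MDP, with the same cost at $\rho_0$.

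\begin{theorem}\label{approximation}
In the setting of Theorem~\ref{verification}, for all $n\geq1$ and $\rho_0\in\D(\HX)$,
\[
0\leq V(\hat{\bgamma}_n,\rho_0)-V^*(\rho_0)\leq\frac{\|c\|_2}{(1-\beta)\,n}.
\]
\end{theorem}

\begin{proof}
The first inequality holds by the definition of $V^*$. For the second, choose $\eta\in\Lambda_n$ with $\|\eta-\gamma^*\|<1/n$. Every state has $\|\rho\|_2\leq1$, so the Cauchy-Schwarz inequality gives
\[
\langle c,\eta(\rho)\rangle=\lambda+\langle c,(\eta-\gamma^*)(\rho)\rangle\leq\lambda+\|c\|_2/n .
\]
Hence the constant policy $f\equiv\eta$ costs at most $(\lambda+\|c\|_2/n)/(1-\beta)$, and $f_n^*$ costs no more. Subtracting $V^*(\rho_0)=\lambda/(1-\beta)$ gives the bound.
\end{proof}

Letting $n\to\infty$ yields \cite[Theorem 4.2]{SaSaYu25}, whose original proof invokes a general convergence theorem for MDPs with quantized actions.

\section{Classes of Quantum Policies}\label{sec-classes}

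We now describe the limits of the argument. Two smaller classes of Markov policies are defined in \cite[Section 5]{SaSaYu25} through the condition
\begin{equation}\label{marginal}
\Tr_{\mathsf A}(\gamma_t(\rho))=\rho ,
\end{equation}
where $\Tr_{\mathsf A}$ is the partial trace over $\HA$. \emph{Open-loop} policies satisfy \eqref{marginal} for all states. \emph{Classical-state-preserving closed-loop} policies satisfy it for the states $|x\rangle\langle x|$ of a fixed orthonormal basis. If $\dim\HX\geq2$, a replacement channel meets neither requirement, since it sends distinct basis states to the same output. By \eqref{stage}, $\lambda/(1-\beta)$ is still a lower bound on the cost, but the following example shows that the optimal value over these classes can be larger.

\begin{example}
Let $\HX=\mathbb{C}^2$ with basis $\{|0\rangle,|1\rangle\}$, and take $\N=\Tr_{\mathsf A}$, $c=|1\rangle\langle1|\otimes\Id_{\mathsf A}$, and $\rho_0=|1\rangle\langle1|$. Then $\lambda=0$ and $V^*(\rho_0)=0$. For a policy in either restricted class, \eqref{marginal} and induction give $\Tr_{\mathsf A}(\sigma_t)=\rho_{t+1}=|1\rangle\langle1|$ for all $t$. Such a policy pays $1$ at every stage, so its cost is $1/(1-\beta)$.
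\end{example}

The dynamic programming theorems for these two classes are separate results, proved in \cite{SaSaYu24}, and our argument does not replace their proofs.

\section{Concluding Remarks}

We have proved the verification theorem for finite dimensional q-MDPs from two facts: no action costs less than the smallest eigenvalue of the cost operator, and a replacement channel produces any action from any state. The proof also shows that, with unrestricted policies, the optimal value depends neither on the initial state nor on the transition channel. A constraint on the policies, such as \eqref{marginal}, is therefore necessary if the dynamics are to affect the optimal value.

The same reasoning covers the finite horizon and average cost criteria, which are left for future work in \cite{SaSaYu25}, as long as the policies are unrestricted. By \eqref{stage}, the optimal average cost is $\lambda$, and $\bgamma^*$ attains it. For a Hermitian terminal cost $c_T$ with smallest eigenvalue $\lambda_T$, the minimum of $\sum_{t=0}^{T-1}\langle c,\sigma_t\rangle+\langle c_T,\sigma_T\rangle$ is $T\lambda+\lambda_T$. It is attained by using $\gamma^*$ before time $T$ and preparing an eigenvector for $\lambda_T$ at time $T$.

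\end{document}
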